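\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\BOX}{\hfill\rule{2.2mm}{2.2mm}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{eg}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Sharp limits on the nonsmoothness of the value function\\ under RCPLD for bilevel programs}
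\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Xu and Ye extended the relaxed constant positive linear dependence constraint qualification (RCPLD) to Lipschitz constraints in order to treat the combined reformulation of a bilevel program, which contains the nonsmooth value function $V$. We determine how nonsmooth $V$ can be at a point where this condition holds. We assume that the lower level data are $C^2$, and that the lower level feasible set is either fixed and compact, or uniformly bounded with linearly independent active gradients at all solutions. If the upper level has $q$ equality constraints, then the largest possible dimension of the Clarke subdifferential of $V$ is $0$ for $q=0$ and $2$ for $q=1$, while for $q\geq 2$ there is no bound. More precisely, $q$ is at least the codimension of the orbit of the Lagrangian gradient under the affine symmetry group of the subdifferential. For a prescribed subdifferential and gradient, this bound can be attained if and only if the orbit is flat. For $q=0$, $C^3$ data and linearly independent active gradients, we also show that, locally and up to an additive constant, all lower level problems arise from a single one by translating the level sets of the active constraints.

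\section{Introduction}

Single level reformulations of a nonconvex bilevel program usually involve the optimal value of the lower level problem. They are therefore nonsmooth, and they violate the classical constraint qualifications. When a weaker constraint qualification is proposed for them, it is important to know how much of the nonsmoothness it can accommodate.

Consider the bilevel program
\[
({\rm BP})\qquad \min_{x,y}\ F(x,y)\quad {\rm s.t.}\quad y\in S(x),\ \ G(x,y)\leq 0,\ \ H(x,y)=0,
\]
where $x\in\R^d$, $y\in\R^s$ and $H$ takes values in $\R^q$. Here $S(x)$ is the solution set and $V(x)$ the optimal value of
\[
({\rm P}_x)\qquad \min_y\ f(x,y)\quad {\rm s.t.}\quad y\in Y(x):=\{y: g(x,y)\leq 0,\ h(x,y)=0\}.
\]
Throughout the paper $f,g,h$ are of class $C^2$ and $G,H$ are of class $C^1$. Put $z=(x,y,u,v)$, $L(z):=f(x,y)+u^Tg(x,y)+v^Th(x,y)$ and $\varphi(z):=f(x,y)-V(x)$. The combined program of Ye and Zhu \cite{YZ} imposes the value function constraint together with the Karush-Kuhn-Tucker (KKT) system of $({\rm P}_x)$:
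\[
({\rm CP})\qquad
\begin{array}{rl}
\displaystyle\min_{z} & F(x,y)\\
{\rm s.t.} & \varphi(z)\leq 0,\quad G(x,y)\leq 0,\quad H(x,y)=0,\\
& \nabla_yL(z)=0,\quad h(x,y)=0,\quad 0\leq -g(x,y)\perp u\geq 0.
\end{array}
\]
This program always has a nonzero abnormal multiplier \cite{YZ}, so conditions of Mangasarian-Fromovitz type (MFCQ) fail for it.

Constant rank conditions, which go back to Janin \cite{Janin}, are compatible with abnormal multipliers. Among them, the relaxed constant positive linear dependence constraint qualification (RCPLD) of Andreani, Haeser, Schuverdt and Silva \cite{AHSS} is also weaker than MFCQ. Xu and Ye \cite{XY} extended RCPLD to systems with Lipschitz inequalities and complementarity constraints, and proved that it yields M-stationarity at local solutions of (CP); see also the survey \cite{Ye}. Later work treats disjunctive systems \cite{XY2}, parametric systems \cite{MM} and the relation to asymptotic regularity \cite{Mehlitz}.

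To state the condition, fix a feasible point $z^*=(x^*,y^*,u^*,v^*)$ of (CP) such that $V$ is Lipschitz near $x^*$, and let
\[
\cI^*:=\{i:u_i^*>0\},\quad \cJ^*:=\{i: g_i(x^*,y^*)=u_i^*=0\},\quad \cK^*:=\{i:g_i(x^*,y^*)<0\}.
\]
The constraints that act as equalities near $z^*$ are collected in the mapping
\begin{equation}\label{E}
E(z):=\big(\nabla_yL(z),\ g_{\cI^*}(x,y),\ h(x,y),\ H(x,y),\ u_{\cK^*}\big).
\end{equation}
Let $\cE(z)$ be the span of the gradients of the components of $E$ at $z$. Let $\bar E$ be a \emph{basic subfamily} of $E$, that is, a family of components whose gradients at $z^*$ form a basis of $\cE(z^*)$. Write $c_0:=\varphi$ and $c_i:=G_i$ for $i\geq1$. For (CP), \cite[Definition 1.1]{XY} takes the following form.

\begin{defn}[RCPLD for (CP)]\label{def}
RCPLD holds at $z^*$ if the following conditions are met.
\begin{itemize}
\item[{\rm (i)}] $\nabla E$ has constant rank near $z^*$.
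\item[{\rm (ii)}] Let $I\subseteq\{i:c_i(z^*)=0\}$, $J_1,J_2\subseteq\cJ^*$ and $\omega_i\in\partial c_i(z^*)$ for $i\in I$. Suppose that
\[
0=\sum_{i\in I}\alpha_i\omega_i+\nabla\bar E(z^*)^T\beta+\sum_{i\in J_1}\mu_i\nabla g_i(z^*)-\sum_{i\in J_2}\nu_i\nabla u_i
\]
for some $(\alpha,\beta,\mu,\nu)\neq0$ with $\alpha\geq0$ and with $\mu_i,\nu_i>0$ or $\mu_i\nu_i=0$ for each $i\in J_1\cap J_2$. Then, whenever $z^j\to z^*$, $z^j\neq z^*$ and $\partial c_i(z^j)\ni\omega_i^j\to\omega_i$, the family formed by the $\omega_i^j$ $(i\in I)$ and the gradients at $z^j$ of the components of $(\bar E,g_{J_1},u_{J_2})$ is linearly dependent for all large $j$.
\end{itemize}
\end{defn}

We work in the two settings of \cite[Section 5]{XY} in which there is an exact formula for the Clarke subdifferential $\partial^cV(x^*)$.

\begin{ass}\label{A}
At least one of the following holds.
\begin{itemize}
\item[{\rm (A1)}] The functions $g,h$ do not depend on $x$, and $Y(x)\equiv Y$ is compact.
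\item[{\rm (A2)}] The sets $Y(x)$ are uniformly bounded for $x$ near $x^*$, and the linear independence constraint qualification (LICQ) for $({\rm P}_{x^*})$ holds at every $y\in S(x^*)$.
\end{itemize}
\end{ass}

We measure nonsmoothness by $k:=\dim\partial^cV(x^*)$. The two bilevel examples in \cite{XY} show that RCPLD can hold with $k=1$. Each of them has one upper level equality constraint. In this paper we show that such a constraint is indispensable, and we find how far those examples can be pushed. Under Assumption \ref{A}, the supremum of $k$ over all programs with $q$ upper level equalities, in all dimensions, and over all points at which RCPLD holds is
\begin{equation}\label{tri}
\sup k=\begin{cases}0 & \text{if } q=0,\\ 2 & \text{if } q=1,\\ \infty & \text{if } q\geq2.\end{cases}
\end{equation}
Thus, in these settings, if the upper level has only inequality constraints, then RCPLD fails wherever $V$ is not differentiable. The bound for $q=1$ comes from the fact that no piece of a sphere of dimension at least two is isometric to a piece of Euclidean space. The examples for $q=2$ come from the fact that a sphere does have conformal charts.

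The upper bounds in (\ref{tri}) follow from a lower bound on $q$ in terms of the symmetries of the convex set $\partial^cV(x^*)$ (Theorem \ref{main}). We determine exactly when that bound can be attained (Theorem \ref{attain}). For $q=0$, $C^3$ data and LICQ at $y^*$, we go further and derive a local normal form of the lower level problem (Theorem \ref{normal}). LICQ in (A2) cannot be replaced by MFCQ (Example \ref{mfcq}).

The results in \cite{XY,Ye} on verifying RCPLD for (CP) are sufficient conditions, whereas ours are necessary conditions. Limits of other regularity assumptions in bilevel programming have been studied before. Bai and Ye \cite{BY} obtained a negative result on the first order sufficient condition for metric subregularity in the value function reformulation. Jiang, He, Hong and Zhang \cite{JHHZ} showed that requiring lower level LICQ at every $x$ fixes the stratification of $Y(x)$. In the positive direction, Ke, Yao, Ye and Zhang \cite{KYYZ} proved that partial calmness of a combined program is generic when $d=1$. Our first step, the passage from linear dependence of gradients to functional dependence, is the usual way of using constant rank conditions \cite{Janin,AMS}. The Euclidean structure that we attach to a convex set is classical; Matveev and Troyanov \cite{MT} use a version of it to reduce questions in Finsler geometry to Riemannian ones.

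Section 2 collects the facts that we need on value functions, constant rank mappings and convex sets. Section 3 contains the lower bound, and Section 4 the constructions showing that it is sharp. Section 5 is devoted to the case $q=0$.

Our notation is as follows. Functions of $(x,y)$ are also regarded as functions of $z$. The symbol $\nabla$ denotes the gradient or Jacobian with respect to all variables, and a subscript indicates a partial one. The limiting and Clarke subdifferentials are $\partial$ and $\partial^c=\co\partial$. We write $\|\cdot\|$ for the Euclidean norm, $\aff C$ for the affine hull of $C$, $\cT_zM$ for the tangent space of a manifold $M$ at $z$, and $A^+$ for the Moore-Penrose inverse of $A$.

\section{Background and preliminaries}

We begin with the known formulas for the subdifferential of the value function, both of which are recalled in \cite[Section 5]{XY}.

\begin{proposition}[{Danskin \cite{Danskin}; Gauvin and Dubeau \cite[Corollary 5.4]{GD}}]\label{value}
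Under Assumption \ref{A}, $V$ is Lipschitz near $x^*$ and $-V$ is Clarke regular at $x^*$, so that $\partial(-V)(x^*)=-\partial^cV(x^*)$. Under {\rm (A1)},
\[
\partial^cV(x^*)=\co\{\nabla_xf(x^*,y):y\in S(x^*)\}.
\]
Under {\rm (A2)}, with $(u_y,v_y)$ the unique multiplier at $y$,
\[
\partial^cV(x^*)=\co\{\nabla_xL(x^*,y,u_y,v_y):y\in S(x^*)\}.
\]
\end{proposition}

Put $\xi(z):=\nabla_xL(z)$ and $\xi^*:=\xi(z^*)$. Since $z^*$ is feasible, $y^*\in S(x^*)$ and $(u^*,v^*)$ is a multiplier at $y^*$. Hence $\xi^*\in\partial^cV(x^*)$ in both cases.

The next lemma is a form of the constant rank theorem. In it $E$ is an arbitrary mapping, with $\cE$ and $\bar E$ defined as in Section 1.

\begin{lemma}\label{rank}
Let $E$ be of class $C^r$, $r\geq1$, with $\nabla E$ of constant rank near $z^*$. Then the following hold near $z^*$.
\begin{itemize}
\item[{\rm (i)}] The rows of $\nabla\bar E(z)$ form a basis of $\cE(z)$, and $\cE(z)$ depends continuously on $z$.
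\item[{\rm (ii)}] If $\psi$ is Lipschitz (respectively $C^r$) and $\nabla\psi(z)\in\cE(z)$ wherever the gradient exists, then $\psi=\Theta\circ\bar E$ with $\Theta$ Lipschitz (respectively $C^r$).
\item[{\rm (iii)}] The set $\{z:E(z)=E(z^*)\}$ is a $C^r$ manifold with tangent spaces $\ker\nabla E(z)$.
\end{itemize}
\end{lemma}
{\bf Proof.} Assertion (i) is clear. Complete $\bar E$ to a $C^r$ chart $(\bar E,\chi)$ onto a product of two balls. In this chart the partial gradient of $\psi$ with respect to $\chi$ vanishes almost everywhere, so $\psi$ does not depend on $\chi$. This gives (ii), and (iii) follows by applying (ii) to the components of $E$.
\BOX

\begin{lemma}\label{geom}
{\rm (i)} If a linear subspace $X$ lies in every tangent space of a $C^1$ submanifold $\Sigma$ of a Euclidean space and $\bar z\in\Sigma$, then $\bar z+\delta\in\Sigma$ for all small $\delta\in X$.

{\rm (ii)} A $C^1$ mapping between smooth Riemannian manifolds of equal dimension, whose differential is everywhere a linear isometry, is a smooth local isometry. If both manifolds are open subsets of Euclidean spaces, then it is locally affine.
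\end{lemma}
{\bf Proof.} (i) Near $\bar z$, write $\Sigma=\{\bar z+\delta+\rho(\delta)\}$ with $\delta\in\cT_{\bar z}\Sigma$, $\rho(\delta)\perp\cT_{\bar z}\Sigma$ and $\rho(0)=0$. The hypothesis says that the derivative of $\rho$ vanishes on $X$ at every point, so $\rho=0$ on $X$ near $0$.

(ii) The mapping is a local $C^1$ diffeomorphism that preserves lengths of curves. By the Myers-Steenrod theorem \cite{MS}, a distance preserving bijection between connected Riemannian manifolds is a smooth isometry. The last assertion holds because isometries preserve parametrized geodesics.
\BOX

Let $C$ be a nonempty compact convex set in a Euclidean space and let $D(C):={\rm span}(C-C)$. The covariance operator $\Gamma_C$ of the uniform probability measure on $C$ is positive definite on $D(C)$. We give $\aff C$ the Euclidean metric defined by
\[
\langle a,a'\rangle_C:=\langle a,\Gamma_C^{-1}a'\rangle,\qquad a,a'\in D(C).
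\]
An affine bijection $\aff C\to\aff C'$ that maps $C$ onto $C'$ carries one uniform measure to the other. It therefore maps centroid to centroid and is an isometry for these metrics.

In particular, the group $\Aut(C)$ of affine bijections of $\aff C$ that map $C$ onto itself is a closed group of isometries fixing the centroid. So it is a compact Lie group, and its orbits are compact embedded smooth submanifolds. Each orbit lies on a sphere, possibly of radius zero, about the centroid.

\begin{defn}
For $\eta\in C$, put
\[
O(C,\eta):=\{\beta(\eta):\beta\in\Aut(C)\},\qquad \kappa(C,\eta):=\dim C-\dim O(C,\eta).
\]
The orbit $O(C,\eta)$ is called flat if, with the Riemannian metric induced by $\langle\cdot,\cdot\rangle_C$, it is locally isometric to a Euclidean space.
\end{defn}

Orbits of dimension $0$ or $1$ are flat. Both $\kappa$ and flatness are affine invariants of the pair $(C,\eta)$.

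\section{A lower bound on the number of upper level equalities}

The main result of the paper is the following.

\begin{thm}\label{main}
Let $z^*$ be feasible for {\rm (CP)}. Suppose that Assumption \ref{A} holds and that RCPLD holds at $z^*$. Then
\[
q\ \geq\ \kappa\big(\partial^cV(x^*),\xi^*\big),
\]
and the inequality is strict unless the orbit $O(\partial^cV(x^*),\xi^*)$ is flat.
\end{thm}

The idea is that on the manifold $\{E=0\}$ the set $\partial^cV(x)$ is an affine image of one fixed convex set. Moving in this manifold with $x$ held fixed therefore produces symmetries of $\partial^cV(x)$. Because the Hessian of $L$ is symmetric, there are at least $k-q$ independent directions in which to move. The next three lemmas carry this out, under the hypotheses of Theorem \ref{main}.

\begin{lemma}\label{span}
$\partial^c\varphi(z)\subseteq\cE(z)$ for all $z$ near $z^*$.
\end{lemma}
{\bf Proof.} Definition \ref{def}(ii) with $I=\{0\}$ and $J_1=J_2=\emptyset$, together with Lemma \ref{rank}(i), gives the following property.
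\begin{itemize}
\item[$(*)$] If $\omega\in\partial\varphi(z^*)\cap\cE(z^*)$, $z^*\neq z^j\to z^*$ and $\partial\varphi(z^j)\ni\omega^j\to\omega$, then $\omega^j\in\cE(z^j)$ for large $j$.
\end{itemize}
We have $\partial\varphi(z)=\nabla f(z)+\partial(-V)(x)\times\{0\}$. By Proposition \ref{value}, $\partial\varphi(z^*)$ is convex and contains
\[
\omega_0:=\nabla f(z^*)-(\xi^*,0)=-\nabla g_{\cI^*}(z^*)^Tu^*_{\cI^*}-\nabla h(z^*)^Tv^*\in\cE(z^*).
\]

Suppose that $\omega_1\in\partial\varphi(z^*)\setminus\cE(z^*)$. Then $\omega_0+(\omega_1-\omega_0)/j\in\partial\varphi(z^*)\setminus\cE(z^*)$ for every $j\geq1$. By continuity of $\cE$, we can choose $z^j\neq z^*$, differing from $z^*$ only in $y$, such that $\|z^j-z^*\|<1/j$ and
\[
\omega^j:=\omega_0+(\omega_1-\omega_0)/j+\nabla f(z^j)-\nabla f(z^*)\notin\cE(z^j).
\]
Since the $x$-component of $z^j$ is $x^*$, we have $\omega^j\in\partial\varphi(z^j)$. As $\omega^j\to\omega_0$, this contradicts $(*)$. Thus $\partial\varphi(z^*)\subseteq\cE(z^*)$.

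If the lemma were false, there would now be $z^*\neq z^j\to z^*$ and $\omega^j\in\partial\varphi(z^j)\setminus\cE(z^j)$. A subsequence of $\omega^j$ converges to an element of $\partial\varphi(z^*)\subseteq\cE(z^*)$, which again contradicts $(*)$.
\BOX

\begin{lemma}\label{body}
There are an open neighborhood $\mathbb U$ of $z^*$ and a compact convex set $Q\ni0$ in the target space of $E$, whose span $Z$ has dimension $k$, with the following properties. The set $M:=\{z\in\mathbb U:E(z)=0\}$ is a $C^1$ manifold with $\cT_zM=\ker\nabla E(z)$, and for every $z=(x,y,u,v)\in M$:
\begin{itemize}
\item[{\rm (i)}] the linear map $T(z):Z\to\R^d$, $T(z)\Delta:=\nabla_xE(z)^T\Delta$, is injective, and $\nabla E(z)^T\Delta=(T(z)\Delta,0)$ for all $\Delta\in Z$;
\item[{\rm (ii)}] if LICQ holds at $y^*$, then $(u,v)=(u^*,v^*)$;
\item[{\rm (iii)}] the affine map $\alpha_z(\Delta):=\xi(z)-T(z)\Delta$ maps $Q$ onto $\partial^cV(x)$.
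\end{itemize}
\end{lemma}
{\bf Proof.} The statement on $M$ is Lemma \ref{rank}(iii). The function $\psi(z):=L(x,y,u^*,v^*)-V(x)$ differs from $\varphi$ by a linear combination of components of $E$. By Lemmas \ref{span} and \ref{rank}(ii), $\psi=\Theta\circ\bar E$ near $z^*$ with $\Theta$ Lipschitz. Let $Q:=\partial^c\Theta(0)$, with zeros inserted for the components of $E$ that are not in $\bar E$. Since $\nabla\bar E(z)$ is surjective, Clarke's chain rule \cite[Theorem 2.3.10]{Clarke} holds with equality. So for $z\in M$,
\begin{equation}\label{chain}
\nabla E(z)^TQ=\partial^c\psi(z)=\big(\nabla_xL(x,y,u^*,v^*)-\partial^cV(x)\big)\times\{\nabla_yL(x,y,u^*,v^*)\}\times\{0\}.
\end{equation}
Moreover $\nabla E(z)^T$ is injective on $Z$, because the rows of $\nabla\bar E(z)$ are independent.

At $z=z^*$ the right side of (\ref{chain}) contains $0$, so $0\in Q$. Then the left side contains $0$ for every $z\in M$, whence
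\begin{equation}\label{frozen}
\nabla_yL(x,y,u^*,v^*)=0\qquad\text{for all } z\in M.
\end{equation}
Now (\ref{chain}) gives (i). For $z\in M$ we also have $\nabla_yL(z)=0$ and $u_{\cK^*}=0$. Subtracting (\ref{frozen}), we get
\[
\nabla_yg_{\cI^*\cup\cJ^*}(x,y)^T(u-u^*)_{\cI^*\cup\cJ^*}+\nabla_yh(x,y)^T(v-v^*)=0,
\]
which proves (ii) if $\mathbb U$ is small.

Finally, $\nabla_xL(x,y,u^*,v^*)=\xi(z)$ on $M$. Under (A1) both sides equal $\nabla_xf(x,y)$, and under (A2) we use (ii). Hence (iii) follows from (\ref{chain}), and $\dim Z=\dim Q=k$ follows from (i) and (iii) at $z^*$.
\BOX

Reorder the variables as $z=(x,w,t)$, where $w:=(y,u_{\cI^*},v)$ and $t:=u_{\cJ^*\cup\cK^*}$. Then (\ref{E}) becomes $E=(\nabla_wL,H,u_{\cK^*})$. Split $\Delta\in Z$ accordingly as $(\Delta_w,\Delta_H,\Delta_K)$, and let $\iota\Delta:=(0,\Delta_w,0)$, a direction in the $z$-space. Let $A(z):=\nabla^2_{ww}L(z)$. By Lemma \ref{body}(i) and the symmetry of second derivatives, for $z\in M$ and $\Delta\in Z$ we have
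\begin{align}
0&=A(z)\Delta_w+\nabla_wH(z)^T\Delta_H,\label{wpart}\\
T(z)\Delta&=\nabla\xi(z)\,\iota\Delta+\nabla_xH(z)^T\Delta_H.\label{xpart}
\end{align}

\begin{lemma}\label{count}
For $z\in M$, the subspace
\[
W(z):=\{\Delta\in Z:\ \Delta_H=0,\ \nabla_wH(z)\Delta_w=0\}
\]
has dimension at least $k-q$. For $\Delta\in W(z)$ we have $\iota\Delta\in\cT_zM$ and $\nabla\xi(z)\,\iota\Delta=T(z)\Delta$.
\end{lemma}
{\bf Proof.} Let $Z_H:=\{\Delta_H:\Delta\in Z\}\subseteq\R^q$ and $q':=\dim Z_H$. The space $Z':=\{\Delta\in Z:\Delta_H=0\}$ has dimension $k-q'$, and (\ref{wpart}) gives $A(z)\Delta'_w=0$ for $\Delta'\in Z'$. For $\Delta\in Z$ and $\Delta'\in Z'$ it follows that
\[
\langle\Delta_H,\nabla_wH(z)\Delta'_w\rangle=-\langle A(z)\Delta_w,\Delta'_w\rangle=-\langle\Delta_w,A(z)\Delta'_w\rangle=0.
\]
So the map $\Delta'\mapsto\nabla_wH(z)\Delta'_w$ sends $Z'$ into $Z_H^\perp$. Its kernel $W(z)$ has dimension at least $(k-q')-(q-q')=k-q$.

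For $\Delta\in W(z)$ we have $\nabla E(z)\iota\Delta=(A(z)\Delta_w,\nabla_wH(z)\Delta_w,0)=0$. The last assertion is (\ref{xpart}).
\BOX

\noindent{\bf Proof of Theorem \ref{main}.}
The map $\alpha_{z^*}$ carries $(Q,0)$ to $(\partial^cV(x^*),\xi^*)$. It is therefore enough to show that $O:=O(Q,0)$ has dimension at least $k-q$, and is flat if its dimension equals $k-q$. We give $Z$ the inner product $\langle\cdot,\cdot\rangle_Q$.

Step 1: We construct symmetries of $Q$. Choose $\bar z=(\bar x,\bar w,\bar t)\in M$ at which the projection $M\ni z\mapsto x$ has maximal rank. Its rank is constant near $\bar z$. Hence the set $\Sigma$ of points of $M$ near $\bar z$ with $x=\bar x$ is a $C^1$ manifold, and $\cT_z\Sigma$ consists of the vectors in $\cT_zM$ with zero $x$-component. By Lemma \ref{count},
\begin{equation}\label{tangent}
\iota W(z)\subseteq\cT_z\Sigma\qquad\text{for all } z\in\Sigma.
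\end{equation}
For $z\in\Sigma$, both $\alpha_z$ and $\alpha_{\bar z}$ are injective and map $Q$ onto $\partial^cV(\bar x)$. Therefore
\[
\beta_z:=\alpha_{\bar z}^{-1}\circ\alpha_z\in\Aut(Q),
\]
and its linear part $B_z:=T(\bar z)^{-1}T(z)$ is an isometry of $Z$.

Step 2: We prove the inequality. The mapping
\[
\theta:\Sigma\to O,\qquad\theta(z):=\beta_z(0)=\alpha_{\bar z}^{-1}(\xi(z)),
\]
is of class $C^1$ because $\xi$ is. By (\ref{tangent}) and Lemma \ref{count},
\begin{equation}\label{dtheta}
d\theta(z)\,\iota\Delta=-T(\bar z)^{-1}T(z)\Delta=-B_z\Delta\qquad\text{for } z\in\Sigma,\ \Delta\in W(z).
\end{equation}
The left side belongs to $\cT_{\theta(z)}O$. Since $\beta_z(O)=O$, this tangent space equals $B_z\cT_0O$. Hence
\begin{equation}\label{incl}
W(z)\subseteq\cT_0O\qquad\text{for all } z\in\Sigma,
\end{equation}
and Lemma \ref{count} gives $\dim O\geq k-q$.

Step 3: Suppose that $\dim O=k-q$. Then (\ref{incl}) is an equality, so $W(z)=\cT_0O$ does not depend on $z\in\Sigma$. By (\ref{tangent}) and Lemma \ref{geom}(i), $\bar z+\iota\Delta\in\Sigma$ for all small $\Delta\in\cT_0O$. Thus $\Delta\mapsto\theta(\bar z+\iota\Delta)$ is a $C^1$ mapping from a neighborhood of $0$ in the Euclidean space $\cT_0O$ into $O$. By (\ref{dtheta}), its differential is everywhere a linear isometry. Lemma \ref{geom}(ii) shows that $O$ is flat near $0$. Since $\Aut(Q)$ acts transitively on $O$ by isometries, $O$ is flat.
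\BOX

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{main}, let $k=\dim\partial^cV(x^*)$.
\begin{itemize}
\item[{\rm (i)}] If $q=0$, then $k=0$, that is, $V$ is strictly differentiable at $x^*$.
\item[{\rm (ii)}] If $q=1$, then $k\leq2$, and $k=2$ only if $\partial^cV(x^*)$ is a solid ellipse.
\item[{\rm (iii)}] If $\partial^cV(x^*)$ is a polytope, in particular if $S(x^*)$ is finite, then $k\leq q$.
\end{itemize}
\end{corollary}
{\bf Proof.} Write $C=\partial^cV(x^*)$, $O=O(C,\xi^*)$ and $\kappa=\kappa(C,\xi^*)$. Since $O$ lies on a sphere, $\kappa\geq1$ whenever $k\geq1$. This proves (i).

Let $q=1$ and $k\geq2$. Then $\kappa=1=q$, so $O$ is flat and has dimension $k-1\geq1$. It is open and closed in the connected sphere that contains it, and hence is the whole sphere. A round sphere of dimension at least two has positive curvature, so $k=2$. The group $\Aut(C)$ is transitive on one circle about the centroid, and hence on all of them. Thus $C$ is a disc for $\langle\cdot,\cdot\rangle_C$, which proves (ii).

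An affine symmetry of a polytope is determined by its action on the vertices. So in (iii) the group $\Aut(C)$ is finite and $\kappa=k$. If $S(x^*)$ is finite, then $C$ is a polytope by Proposition \ref{value}.
\BOX

\begin{eg}
{\rm Let $x$ range over the symmetric $r\times r$ matrices, $r\geq3$, and let $({\rm P}_x)$ be the problem of minimizing $y^Txy$ subject to $\|y\|^2=1$. Then $V(x)$ is the least eigenvalue of $x$, and $\partial^cV(0)$ is the set of positive semidefinite matrices of trace one, of dimension $r(r+1)/2-1$. At $x^*=0$ we have $\xi^*=y^*(y^*)^T$. Affine symmetries preserve extreme points, and orthogonal conjugations are transitive on them. So the orbit of $\xi^*$ is the real projective space of dimension $r-1$. It is not flat, since its universal cover is compact. Hence, whatever $G$ and $H$ are, RCPLD at a feasible point with $x^*=0$ requires $q\geq r(r-1)/2+1$.}
\end{eg}

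Equality constraints that involve only $x$ can compensate for nonsmoothness only in their own normal directions.

\begin{proposition}\label{uncoupled}
Under the hypotheses of Theorem \ref{main}, if $H$ does not depend on $y$, then
\[
\partial^cV(x^*)\subseteq\xi^*+\range\nabla_xH(x^*)^T.
\]
\end{proposition}
{\bf Proof.} Here $\nabla_wH=0$, so (\ref{wpart}) gives $\iota Z\subseteq\cT_zM$ for all $z\in M$. By Lemma \ref{geom}(i), $z(\Delta):=z^*+\iota\Delta\in M$ for all small $\Delta\in Z$. Put $C=\partial^cV(x^*)$. Each $\alpha_{z(\Delta)}$ maps $Q$ onto $C$. Hence $\xi(z(\Delta))\in O(C,\xi^*)$, and $T(z(\Delta))$ is an isometry from $(Z,\langle\cdot,\cdot\rangle_Q)$ onto $(D(C),\langle\cdot,\cdot\rangle_C)$.

By (\ref{xpart}), the mapping $\Delta\mapsto\xi(z(\Delta))-\xi^*+\nabla_xH(x^*)^T\Delta_H$ has derivative $T(z(\Delta))$. It therefore takes values in $D(C)$, and it is affine near $0$ by Lemma \ref{geom}(ii). Then $\Delta\mapsto\xi(z(\Delta))$ is affine near $0$ with values in a sphere, so it is constant there. Now (\ref{xpart}) gives $T(z^*)\Delta=\nabla_xH(x^*)^T\Delta_H$, and Lemma \ref{body}(iii) completes the proof.
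\BOX

\section{Sharpness of the lower bound}

The programs in this section have no upper level inequality constraints, and the objective $F$ is arbitrary. We verify RCPLD by the following criterion.

\begin{lemma}\label{suff}
Let $z^*$ be feasible for {\rm (CP)}, with $\cJ^*=\emptyset$ and no component of $G$ active. Suppose that near $z^*$ the rank of $\nabla E$ is constant and $\varphi=\Theta\circ E$, where $\Theta$ is Lipschitz near $0$. Then RCPLD holds at $z^*$.
\end{lemma}
{\bf Proof.} In Definition \ref{def}(ii) we have $J_1=J_2=\emptyset$. If $I=\emptyset$, there is no nonzero multiplier. If $I=\{0\}$, the required dependence holds because the chain rule gives $\partial\varphi(z)\subseteq\cE(z)$ near $z^*$.
\BOX

Flatness turns out to be the only obstruction to equality in Theorem \ref{main}.

\begin{thm}\label{attain}
Let $C\subseteq\R^d$ be a compact convex set and $\eta\in C$. The following are equivalent.
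\begin{itemize}
\item[{\rm (i)}] The orbit $O(C,\eta)$ is flat.
\item[{\rm (ii)}] There are a bilevel program with $q=\kappa(C,\eta)$ and a feasible point $z^*$ of {\rm (CP)}, satisfying Assumption \ref{A} and RCPLD, such that $\partial^cV(x^*)=C$ and $\xi^*=\eta$.
\end{itemize}
In {\rm (ii)} the data can be taken of class $C^\infty$ and such that {\rm (A1)} holds.
\end{thm}
{\bf Proof.} Theorem \ref{main} shows that (ii) implies (i). Assume (i). Write $O=O(C,\eta)$, $r=\dim O$ and $\kappa=\kappa(C,\eta)$, and let $b$ be the centroid of $C$.

Step 1: We find commuting symmetries. Identify $\Aut(C)$ with the group of linear maps of $D(C)$ that map $C-b$ onto itself. Since it is compact, its Lie algebra is $\mathfrak g=\mathfrak z\oplus[\mathfrak g,\mathfrak g]$, where $\mathfrak z$ is the center \cite[Corollary 4.25]{Knapp}. Each $X\in\mathfrak g$ defines a Killing field $\eta'\mapsto X(\eta'-b)$ on $O$, and these fields span $\cT_\eta O$.

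By Bochner's theorem \cite{Bochner}, Killing fields on a compact manifold of nonpositive Ricci curvature are parallel. Parallel fields commute, so the elements of $[\mathfrak g,\mathfrak g]$ define the zero field on $O$. Hence there are $X_1,\dots,X_r\in\mathfrak z$ such that the vectors $n_i:=X_i(\eta-b)$ are linearly independent. Extend them to a basis $n_1,\dots,n_{r+\kappa}$ of $D(C)$, and put
\[
R(y):=\exp(y_1X_1+\dots+y_rX_r),\qquad y\in\R^d.
\]
Then $R(y)(C-b)=C-b$, and $\partial R(y)/\partial y_i=R(y)X_i$ for $i\leq r$.

Step 2: We define the program, with $s=d$. Let $\bar{\mathbb B}$ be the closed unit ball. Choose $a\in\R^d$ such that $a+C$ is disjoint from $\bar{\mathbb B}$, and let $Y:=\bar{\mathbb B}\cup(a+C)$. Take a nonnegative $C^\infty$ function with zero set $Y$, and subtract a nonnegative bump function that is supported in $\bar{\mathbb B}$ and equals $1$ near $0$. The result is a $C^\infty$ function $g$ with $Y=\{g\leq0\}$ and $g=-1$ near $0$. Choose a $C^\infty$ mapping $\Phi:\R^d\to\R^d$ with
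\[
\Phi(y)=b+R(y)(\eta-b)\ \text{ on }\bar{\mathbb B},\qquad\Phi(y)=y-a\ \text{ on } a+C.
\]
Put $\ell_i(x,y):=\langle x,R(y)n_i\rangle$ and
\[
f(x,y):=\langle x,\Phi(y)\rangle,\qquad H:=(\ell_{r+1},\dots,\ell_{r+\kappa}).
\]
Since $\Phi(Y)=C$, we have $V(x)=\min_{\eta'\in C}\langle x,\eta'\rangle$ and $\partial^cV(0)=C$. The point $z^*=(x^*,y^*,u^*)=0$ is feasible for (CP), with $\xi^*=\eta$ and $\cJ^*=\emptyset$.

Step 3: We verify RCPLD. Near $z^*$ the components of $E$ are $\ell_1,\dots,\ell_{r+\kappa}$, the multiplier $u$, and $d-r$ zero functions. So $\nabla E$ has constant rank $r+\kappa+1$. Since $C=b+R(y)(C-b)$, near $z^*$ we have
\[
\varphi(z)=\max_{\eta'\in C}\langle x,R(y)(\eta-\eta')\rangle.
\]
Expanding $\eta-\eta'$ in the basis $(n_i)$, we see that $\varphi$ is the maximum of a bounded family of linear forms in $(\ell_1,\dots,\ell_{r+\kappa})$. Lemma \ref{suff} applies.
\BOX

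In particular, Corollary \ref{cor}(iii) is sharp for every polytope. The next two examples satisfy both (A1) and (A2), and they complete the proof of (\ref{tri}).

\begin{eg}[$q=1$ and $k=2$]
{\rm Let $d=2$, $s=1$, $g(y)=(y-\pi,-y-\pi)$ and
\[
f(x,y)=H(x,y)=x_1\cos y+x_2\sin y.
\]
Then $V(x)=-\|x\|$, and $\partial^cV(0)$ is the unit disc. At the feasible point $z^*=0$ we have $E=(\nabla_yL,H,u_1,u_2)$, where $\nabla_yL=-x_1\sin y+x_2\cos y+u_1-u_2$. The Jacobian of $E$ has full row rank, and
\[
\varphi=H+\|(H,\ \nabla_yL-u_1+u_2)\|.
\]
Hence RCPLD holds at $z^*$ by Lemma \ref{suff}.}
\end{eg}

This example parametrizes the circle by arc length, which has no analogue for higher dimensional spheres. We use a conformal parametrization instead, and spend one more equality constraint on its scale factor.

\begin{eg}[$q=2$ and $k$ arbitrarily large]\label{stereo}
{\rm Let $r\geq1$, $x\in\R^{r+1}$ and $y=(a,\tau)\in\R^r\times\R$. Let
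\[
\sigma(a):=\frac{(2a,\ \|a\|^2-1)}{1+\|a\|^2}
\]
be the inverse stereographic projection. We have $\|\sigma(a)\|=1$ and $\nabla\sigma(a)^T\nabla\sigma(a)=4(1+\|a\|^2)^{-2}I$. Thus $\sigma(a)$ and the columns of $\frac12(1+\|a\|^2)\nabla\sigma(a)$ form an orthonormal basis of $\R^{r+1}$. Consider the lower level problem
\[
\min_{a,\tau}\ \tau\langle x,\sigma(a)\rangle\quad{\rm s.t.}\quad -2\leq a_i\leq2\ \ (i=1,\dots,r),\quad h:=\tau^2-1=0,
\]
and the two upper level constraints
\[
H_1:=\langle x,\sigma(a)\rangle=0,\qquad H_2:=\|a\|^2-1=0.
\]
LICQ holds on all of $Y$. Since $\sigma$ maps the closed unit ball onto a closed hemisphere, $\tau\sigma(a)$ covers the unit sphere as $(a,\tau)$ ranges over $Y$. So $V(x)=-\|x\|$, and $\partial^cV(0)$ is the unit ball of dimension $k=r+1$.

Let $u=(u',u'')$ be the multipliers of the upper and lower bounds on $a$. Consider the feasible point $z^*$ with $x^*=0$, $a^*=(1,0,\dots,0)$, $\tau^*=1$, $u^*=0$ and $v^*=0$. There $\cJ^*=\emptyset$ and $E=(\nabla_aL,\nabla_\tau L,h,H_1,H_2,u)$, where
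\[
\nabla_aL=\tau\nabla\sigma(a)^Tx+u'-u'',\qquad\nabla_\tau L=H_1+2v\tau.
\]
The partial Jacobian of $E$ at $z^*$ with respect to $(u,\tau,a_1,x,v)$ is square and nonsingular. Indeed, for a vector in its kernel, the rows $u$, $h$, $H_2$, $(\nabla_aL,H_1)$ and $\nabla_\tau L$ show in turn that its $u$, $\tau$, $a_1$, $x$ and $v$ components vanish. So $\nabla E$ has constant rank near $z^*$. Expanding $x$ in the orthonormal basis above, we obtain near $z^*$
\[
\varphi=\sqrt{1+h}\,H_1+\Big\|\Big(H_1,\ \frac{2+H_2}{2\sqrt{1+h}}\,(\nabla_aL-u'+u'')\Big)\Big\|.
\]
Hence RCPLD holds at $z^*$ by Lemma \ref{suff}. Repeating $H_2$ gives the same conclusion for every $q>2$.}
\end{eg}

By Theorem \ref{main} and Example \ref{stereo}, the least possible $q$ for a ball of dimension at least three and a point of its boundary is exactly $2=\kappa+1$. We do not determine the least $q$ for a general nonflat orbit. The last example shows that LICQ is needed in (A2).

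\begin{eg}\label{mfcq}
{\rm Let $q=0$, and let $({\rm P}_x)$ be the problem of minimizing $y\in\R$ subject to $g_i:=x_i-y\leq0$ $(i=1,\dots,d)$ and $y\leq1$. Near $x^*=0$ the sets $Y(x)$ are uniformly bounded and $V(x)=\max_ix_i$. MFCQ holds at the unique solution $y^*=0$. Take $u^*=(1/d,\dots,1/d,0)$. Then $E$ is affine and $\varphi=-\max_{i\leq d}g_i$. So RCPLD holds by Lemma \ref{suff}, although $k=d-1$.}
\end{eg}

\section{Bilevel programs without upper level equalities}

For $q=0$, differentiability of $V$ is far from sufficient for RCPLD. In this section $\gamma:=(g_{\cI^*\cup\cJ^*},h)$ is the vector of lower level constraints that are active at $(x^*,y^*)$. We show that a change of $x$ can only translate each level set of $\gamma$, carrying $f-V$ along with it.

\begin{thm}\label{normal}
Let $q=0$ and let $f,g,h$ be of class $C^3$. Let $z^*$ be feasible for {\rm (CP)}. Suppose that Assumption \ref{A} holds, LICQ holds at $y^*$ and RCPLD holds at $z^*$. Then $V$ is of class $C^3$ near $x^*$. Moreover, there is a $C^1$ mapping $a(x,c)\in\R^s$, defined near $(x^*,0)$ and with $a(x^*,\cdot)=0$, such that for all $(x,y)$ near $(x^*,y^*)$ the point $\hat y:=y+a(x,\gamma(x^*,y))$ satisfies
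\[
\gamma(x,\hat y)=\gamma(x^*,y),\qquad f(x,\hat y)-V(x)=f(x^*,y)-V(x^*).
\]
\end{thm}
{\bf Proof.} We restrict all functions to $u_{\cK^*}=0$. In this proof $\lambda:=(u_{\cI^*\cup\cJ^*},v)$ and $w:=(y,\lambda)$, so that $L=f+\lambda^T\gamma$. Put
\[
p:=\nabla_yL,\qquad\hat E:=\nabla_wL=(p,\gamma),\qquad A:=\nabla_w\hat E,\qquad B:=\nabla_x\hat E.
\]
The matrix $A$ is symmetric. Let $A^*,B^*$ be the values of $A,B$ at $(x^*,w^*)$.

Step 1: We show that $\nabla\hat E=(B,A)$ has constant rank near $(x^*,w^*)$. If $\eta=(\eta_y,\eta_\lambda)\in\ker A^*$, then the direction with $w$-component $\eta$ and all other components zero lies in $\ker\nabla E(z^*)=\cT_{z^*}M$. By Lemma \ref{body}(ii),
\begin{equation}\label{kerA}
\eta\in\ker A^*\quad\Longrightarrow\quad\eta_\lambda=0.
\end{equation}
Let $E_0$ be $\hat E$ without the components $g_{\cJ^*}$. Then $\rank\nabla E_0=\rank\nabla E-|\cK^*|$ is constant. The coefficient vector of any linear relation among the rows of $(B^*,A^*)$ lies in $\ker A^*$, so by (\ref{kerA}) the relation does not involve the rows of $\gamma$. Hence $\rank\nabla\hat E=\rank\nabla E_0+|\cJ^*|$ at $(x^*,w^*)$. This is the largest value possible nearby, and rank is lower semicontinuous. The claim follows.

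Step 2: We show that $\ker A\subseteq\ker B^T$ near $(x^*,w^*)$. Let $e\in\partial^cV(x)$. By Lemma \ref{span}, the vector $(\nabla_xf-e,\nabla_yf,0)$ lies in the range of $\nabla\hat E^T$. Adding $\nabla\hat E^T(0,\lambda)$, we see that $(\nabla_xL-e,p,0)$ does as well. So $\zeta:=(\nabla\hat E^T)^+(\nabla_xL-e,p,0)$ satisfies
\begin{equation}\label{zeta}
B^T\zeta=\nabla_xL-e,\qquad A\zeta=(p,0).
\end{equation}
By Step 1 the pseudoinverse is continuous. By Corollary \ref{cor}(i), $e\to\xi^*$ as $x\to x^*$. Thus $\zeta\to0$ as $(x,w)\to(x^*,w^*)$. For $\eta\in\ker A^*$, (\ref{kerA}), (\ref{zeta}) and the Lipschitz continuity of $A$ give
\[
\langle\eta,\hat E(x,w)\rangle=\langle\eta,(p,0)\rangle=\langle\eta,(A-A^*)\zeta\rangle=o(\|(x-x^*,w-w^*)\|).
\]
Hence $(B^*)^T\eta=0$, and so $\rank A^*=\rank(B^*,A^*)$. By Step 1 and lower semicontinuity, $\rank A=\rank(B,A)$ is constant near $(x^*,w^*)$. This proves the claim.

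Step 3: We show that $\nabla_xL-\nabla V$ is linear in $p$ for fixed $x$ and $\gamma$. The mapping $(x,w)\mapsto(x,\hat E(x,w))$ is $C^2$ and has constant rank. The kernel of its derivative is $\{0\}\times\ker A$, on which the derivative of $\nabla_xL$ vanishes by Step 2. By Lemma \ref{rank}(ii), $\nabla_xL=\Psi(x,p,\gamma)$ for a $C^2$ mapping $\Psi$ defined near $(x^*,0,0)$.

Fix $(x,w)$ close to $(x^*,w^*)$ and $e\in\partial^cV(x)$. Keeping $x$ fixed, consider the solution of
\begin{equation}\label{flow}
\dot w=-A^+(p,0)
\end{equation}
that starts at $w$. Since $(p,0)\in\range A$, along this solution $\dot p=-p$ and $\dot\gamma=0$. Its length is therefore at most a constant times the initial value of $\|p\|$. So it exists for all times $\tau\geq0$ and stays near $w^*$. By (\ref{zeta}) and Step 2, $A^+(p,0)-\zeta\in\ker A\subseteq\ker B^T$. Consequently
\[
\frac{d}{d\tau}(\nabla_xL-e)=-B^TA^+(p,0)=-B^T\zeta=-(\nabla_xL-e).
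\]
Put $\varepsilon=\exp(-\tau)$. With $p$, $\gamma$ and $\nabla_xL$ evaluated at the starting point, we have shown that
\[
\Psi(x,\varepsilon p,\gamma)-e=\varepsilon(\nabla_xL-e)\qquad\text{for } 0<\varepsilon\leq1.
\]
Letting $\varepsilon\to0$ gives $e=\Psi(x,0,\gamma)$. Taking $w=w^*$, we see that $\partial^cV(x)=\{\Psi(x,0,\gamma(x,y^*))\}$, so $V$ is $C^3$ near $x^*$. Differentiating at $\varepsilon=0$ gives
\[
\nabla_xL-\nabla V(x)+\Lambda(x,\gamma)^Tp=0,\qquad\text{where }\Lambda(x,c):=-\nabla_p\Psi(x,0,c)^T.
\]

Step 4: We integrate this identity. It is affine in $\lambda$ and holds for all $\lambda$ in an open set. Comparing coefficients, we obtain
\begin{equation}\label{transport}
\nabla_x\gamma+\nabla_y\gamma\,\Lambda(x,\gamma)=0,\qquad\nabla_xf-\nabla V(x)+\Lambda(x,\gamma)^T\nabla_yf=0.
\end{equation}
Given $(x,y)$ near $(x^*,y^*)$, put $x(\tau):=x^*+\tau(x-x^*)$ and solve
\[
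\dot y(\tau)=\Lambda\big(x(\tau),\gamma(x(\tau),y(\tau))\big)(x-x^*),\qquad y(0)=y,\quad0\leq\tau\leq1.
\]
By (\ref{transport}), both $\gamma$ and $f-V$ are constant along $(x(\tau),y(\tau))$. In particular $y(1)=y+a(x,\gamma(x^*,y))$, where
\[
a(x,c):=\int_0^1\Lambda(x(\tau),c)(x-x^*)\,d\tau.
\]
This mapping has the required properties.
\BOX

For solutions in the interior of a fixed polytope we obtain a characterization.

\begin{corollary}\label{interior}
Let $q=0$, let $f$ be of class $C^3$, and let the lower level constraints be affine inequalities $g(y)\leq0$ that define a compact set. Let $z^*$ be feasible for {\rm (CP)} with $g(y^*)<0$ and $G(x^*,y^*)<0$. Then RCPLD holds at $z^*$ if and only if
\begin{equation}\label{form}
f(x,y)=V(x)+\psi\big(\Pi(y-y^*)-b(x)\big)\qquad\text{near }(x^*,y^*),
\end{equation}
where $\Pi\in\R^{r\times s}$ has rank $r\geq0$, $b$ is $C^1$ with $b(x^*)=0$, and $\psi$ is $C^3$ with $\nabla\psi(0)=0$ and $\nabla^2\psi(0)$ positive definite.
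\end{corollary}
{\bf Proof.} Suppose that RCPLD holds. Since $\gamma$ is empty, Theorem \ref{normal} gives $f(x,y)=V(x)+f_0(y-a(x))$ with $f_0:=f(x^*,\cdot)-V(x^*)$. In the notation of its proof, $\hat E=p=\nabla_yf$ and $A^*=\nabla^2f_0(y^*)$.

Let $\eta\in\ker A^*$ and let $\bar p$ be a basic subfamily of $p$. By Lemma \ref{rank}(ii), $\langle\eta,p\rangle=\Theta(\bar p)$ with $\Theta$ of class $C^1$ and $\Theta(0)=0$. By Step 2 of that proof, the gradient of $\langle\eta,p\rangle$ vanishes at $(x^*,y^*)$, so $\nabla\Theta(0)=0$. Following the flow (\ref{flow}), we get
\[
\varepsilon\langle\eta,p\rangle=\Theta(\varepsilon\bar p)=o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0.
\]
Hence $\langle\eta,p\rangle=0$ near $(x^*,y^*)$. It follows that $f_0(y)=\psi(\Pi(y-y^*))$, where the rows of $\Pi$ form an orthonormal basis of $\range A^*$. The matrix $\nabla^2\psi(0)$ is nonsingular, and it is positive semidefinite because $y^*$ is an interior minimizer. This gives (\ref{form}) with $b=\Pi a$.

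Conversely, assume (\ref{form}) and put $\delta:=\Pi(y-y^*)-b(x)$. Then $E=(\Pi^T\nabla\psi(\delta)+\nabla_yg^Tu,\ u)$, where $\nabla_yg$ is a constant matrix. Since $\nabla\psi$ is a local diffeomorphism, $\nabla E$ has constant rank near $z^*$ and $\delta$ is a $C^1$ function of $E$. So is $\varphi=\psi(\delta)$, and Lemma \ref{suff} applies.
\BOX

For instance, let $q=0$, $f(x,y)=y^2\exp(x)$ and $Y=[-1,1]$. The lower level problem is strongly convex and $V\equiv0$. Under (\ref{form}), the second derivative in $y$ at the minimizer would not depend on $x$. Here it equals $2\exp(x)$, so RCPLD fails at every feasible point of (CP).

\begin{remark}
{\rm In smooth nondegenerate cases this rigidity persists under a much weaker constraint qualification. Suppose that Assumption \ref{A} holds, $V$ is $C^1$ near $x^*$, $\nabla E(z^*)$ has full row rank, $\cJ^*=\emptyset$ and $G(x^*,y^*)<0$. Near $z^*$ the constraints of (CP) then reduce to the smooth system $E=0$, $\varphi\leq0$. The cone-continuity property of Andreani, Mart\'inez, Ramos and Silva \cite{AMRS} is the weakest constraint qualification under which approximate KKT points are KKT points for every objective. For this system it requires that
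\[
K(z):=\cE(z)+\R_+\nabla\varphi(z)
\]
be outer semicontinuous at $z^*$, where $K(z^*)=\cE(z^*)$.

This is equivalent to RCPLD. Indeed, if $\nabla\varphi(z^j)\notin\cE(z^j)$ for some $z^j\to z^*$, then $K(z^j)$ contains a unit vector orthogonal to $\cE(z^j)$, and outer semicontinuity fails. So cone continuity implies RCPLD by Lemmas \ref{rank}(ii) and \ref{suff}. The converse follows from Lemmas \ref{span} and \ref{rank}(i).}
\end{remark}

\end{document}
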